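# The List-Size Exponent for Clustering in the Boolean Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Goldenberg showed that one list of centers can account for all the large clusters of a set $X\subset\{-1,1\}^n$. A cluster here is the set of points having correlation at least $\varepsilon$ with some center, provided they form at least a $\delta$ fraction of $X$. For each cluster, some member of the list must have correlation at least $\varepsilon'$ with all but an $\eta$ fraction of it. We ask how short the list can be.

Let $w_{2j+1}=\binom{2j}{j}4^{-j}$. Fix $0<\varepsilon'<\varepsilon<1$ such that $\frac{\varepsilon-\varepsilon'}{1-\varepsilon'}$ lies strictly between $w_{k+2}$ and $w_k$ for an odd $k$, and fix $0<\eta<1/k$. We prove that the worst-case list size is $\delta^{-k}$, up to a factor $O(\log(1/\delta))$. Thus, away from the breakpoints, the exponent is always an odd integer. It jumps from 1 to 3 as soon as one asks for more than the triangle inequality gives. The lower bound is unconditional. The matching algorithm repeatedly samples $k$ data points and takes a suitably randomized majority.

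For real centers in $\ell_1$ we obtain the exact order $\Theta(N^k)$ for $N$-point sets, breakpoints included. We also show that for small $\varepsilon$ and $\delta$, an exponent of order $1/\varepsilon^2$ is needed even to list only the approximately maximal clusters.

## 1 Introduction

Let $X\subset\{-1,1\}^n$ be a set of $N$ points, a small fraction of which are correlated with an unknown center. Nothing is assumed about the other points. Many centers may then fit the data, and as in list decoding, one asks for a list that accounts for all of them. We write $\langle x,y\rangle=\frac1n\sum_i x_iy_i$.

**Definition 1.1** ([DG13]). The *cluster* of $z$ at margin $\varepsilon$ is $C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}$. A point $z\in\{-1,1\}^n$ is a *$(\delta,\varepsilon)$-center* if $|C_\varepsilon(z)|\ge\delta N$.

Dinur and Goldenberg [DG13] observed that there can be exponentially many clusters, pairwise far apart. They therefore proposed to cover the clusters by clusters of a smaller margin.

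**Definition 1.2.** Let $0<\varepsilon'<\varepsilon<1$ and $0<\delta,\eta<1$. A list $L\subset\{-1,1\}^n$ is a *cover* for $X$ if for every $(\delta,\varepsilon)$-center $z$ some $y\in L$ satisfies
$$|C_\varepsilon(z)\setminus C_{\varepsilon'}(y)|\le\eta\,|C_\varepsilon(z)|.$$
Let $\ell(\delta,\varepsilon,\varepsilon',\eta)$ be the supremum, over all $n$ and $X$, of the size of a smallest cover.

The main theorem of [DG13] finds a cover of size $n\cdot(1/\tau\delta\varepsilon)^{O(1/\tau^2\varepsilon^2)}$, with $\varepsilon'=(1-2\tau)\varepsilon$ and $\eta=3\tau/\delta$. We determine the best possible exponent of $1/\delta$. For small $\eta$ it depends on the margins only through
$$\theta=\frac{\varepsilon-\varepsilon'}{1-\varepsilon'}=1-\frac1\alpha,\qquad\text{where}\quad \alpha=\frac{1-\varepsilon'}{1-\varepsilon}$$
is the ratio of the two Hamming radii. Let $w_m$ be the expected absolute value of the average of $m$ independent uniform signs, so that $w_1,w_3,w_5,w_7,\ldots=1,\frac12,\frac38,\frac5{16},\ldots$

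**Theorem 1.3** (Main result). *Let $k$ be odd, and fix $0<\varepsilon'<\varepsilon<1$ with $w_{k+2}<\theta<w_k$, and $0<\eta<1/k$. There are constants $c,C>0$ such that for all $0<\delta\le1/2$,*
$$c\,\delta^{-k}\le\ell(\delta,\varepsilon,\varepsilon',\eta)\le C\,\delta^{-k}\log(1/\delta).$$

The first values are as follows.

| Radius ratio $\alpha$ | $(2,\infty)$ | $(\frac85,2)$ | $(\frac{16}{11},\frac85)$ | $(\frac{128}{93},\frac{16}{11})$ |
|---|---|---|---|---|
| Exponent $k$ | 1 | 3 | 5 | 7 |

Ratio 2 is what any single point of a cluster achieves, by the triangle inequality. Lists of quadratic size achieve no smaller constant, while lists of roughly cubic size achieve every ratio above $8/5$. We describe the two halves of the theorem next.

### 1.1 Upper Bounds

Our algorithm uses no linear programming. Each member of its list is computed from $k$ random data points, one coordinate at a time.

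**Theorem 1.4.** *Let $k$ be odd with $\theta>w_{k+2}$, let $\gamma=(1-\varepsilon')(\theta-w_{k+2})/2$, and assume $n\ge2\gamma^{-2}\ln(8/\eta)$. There is a randomized algorithm that, with probability at least $2/3$, outputs a cover of size at most*
$$T=O\!\left(\gamma^{-2}\log\frac{2}{\eta\delta}\right)\cdot\left(\frac{22}{\eta\delta}\right)^k.$$
*It uses $O(T(N+k)n)$ arithmetic operations and random choices. Every point it outputs is a $((1-\eta)\delta,\varepsilon')$-center.*

The proof has two steps. First, we design a "soft majority" of $k$ points that is optimal in a leave-one-out sense. Among any $k+1$ points in a ball of radius $r$, the average distance from a point to the soft majority of the others is at most $r/(1-w_{k+2})$.

This is only a statement about averages, and a cover must serve almost all of a cluster. The second step shows that the leave-one-out errors are differences of a potential function. Hence the $k$ points of a cluster that minimize the potential serve *every* point of that cluster, with the same constant.

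With real centers no rounding is needed, and the breakpoints can be included.

**Theorem 1.5.** *Let $\alpha>1$, and let $k$ be the odd integer with $w_{k+2}\le1-1/\alpha<w_k$.*

1. *There is an explicit map $G$ from $k$-tuples of points of $\mathbb R^n$ to $\mathbb R^n$ with the following property. If a finite nonempty set $C$ lies in an $\ell_1$-ball of radius $r$, then for some $S\in C^k$ it lies in the $\ell_1$-ball of radius $\alpha r$ around $G(S)$. In particular, $N^k$ candidate centers serve all subsets of an $N$-point set in this sense.*
2. *For every $N>k$ there is an $N$-point set for which $\Omega_\alpha(N^k)$ candidate centers are necessary, however they are chosen.*

For example, for $\alpha=8/5$ three points suffice, and $G$ is $\frac15\min+\frac35\,\mathrm{median}+\frac15\max$ in each coordinate.

### 1.2 Lower Bounds

The lower bound holds already in logarithmic dimension, and its parameters need not be constants.

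**Theorem 1.6.** *Let $k$ be odd with $w_k>\theta$, and put $\sigma=\min\{w_k-\theta,\varepsilon'\}$. For every $n\ge\frac{1000\ln(2k/\delta)}{(1-\varepsilon')\sigma^2}$ there is a set of $\lfloor k/\delta\rfloor$ points in $\{-1,1\}^n$ for which every cover has size at least*
$$2^{-k-1}\left(\frac{k\sigma^2}{128\,\delta}\right)^{\lceil(1-\eta)k\rceil}.$$
*This remains true if the list may contain points of $[-1,1]^n$.*

For small margins, which are the focus of [DG13], we obtain the following.

**Corollary 1.7.**

1. *Let $\varepsilon'=(1-\tau)\varepsilon$ with $0<\tau\le1/2$. If $\varepsilon\to0$, $\eta\to0$ and $\log(1/\eta)=o(\log(1/\delta))$, then*
$$\ell(\delta,\varepsilon,\varepsilon',\eta)=(1/\delta)^{(2/\pi+o(1))/(\tau\varepsilon)^2}.$$
2. *There is a constant $\delta>0$ such that for $\varepsilon=1/\log n$, $\varepsilon'=\varepsilon/2$ and $\eta=1/2$, some set of $O(\log^2n)$ points in $\{-1,1\}^n$ requires a cover of size $n^{\Omega(\log n)}$.*

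The informal discussion in [DG13] describes the running time and list size as polynomial for $\varepsilon,\delta\ge1/\mathrm{polylog}(n)$. Their formal Theorem 3.3 gives a quasi-polynomial bound in this range. The second item shows that no algorithm can make it polynomial.

The list of [DG13] has a further property: it approximates every *maximal* cluster in symmetric difference. A $(\delta,\varepsilon)$-center $z$ is *$\tau$-maximal* if every cluster $C_{(1-\tau)\varepsilon}(y)$ that contains at least a $1-\tau$ fraction of $C_\varepsilon(z)$ has fewer than $(1+\tau)|C_\varepsilon(z)|$ points. One might hope that there are few essentially different maximal clusters. A second construction rules this out.

**Theorem 1.8.** *There is $\tau_0>0$ such that the following holds for every $0<\tau\le\tau_0$, every $\varepsilon$ small enough in terms of $\tau$, and every $\delta$ small enough in terms of both. Some set $X$ has at least $\delta^{-1/(12\varepsilon^2)}$ $\tau$-maximal $(\delta,\varepsilon)$-centers whose clusters have equal size and pairwise share fewer than half of their points.*

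Two questions remain open.

- For Boolean centers at a breakpoint $\theta=w_{k+2}$, we only place the exponent between $k$ and $k+2$. What is it? Away from the breakpoints, is any part of the logarithmic factor in Theorem 1.3 needed?
- For fixed small $\tau$, Theorems 1.4 and 1.8 show that the exponent for maximal clusters is $\Theta(1/\varepsilon^2)$. How does it depend on $\tau$?

### 1.3 Related Work

#### 1.3.1 Upper Bounds

In Euclidean space, clustering with outliers can be done through core-sets [BHPI02]. Bădoiu and Clarkson [BC08] used an exchange argument to show that $\lceil1/(\alpha-1)\rceil$ points determine an $\alpha$-approximate enclosing ball. The situation in $\ell_1$ is different. Carmel, Guo, Jiang and Krauthgamer [CGJK25] showed that even weak core-sets need size exponential in the dimension, although the *value* of the optimal radius has dimension-independent core-sets. Theorem 1.5 recovers an actual center from a bounded number of points. There is no conflict, since we use one fixed rule $G$ instead of an arbitrary optimal center of the chosen points.

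Approximation schemes for the closest string problem and its variants [LMW02, MS09] look for a single center. The scheme of [MS09] has exponent $O((\alpha-1)^{-2})$.

The closest general technique we know is the conversion of mistake bounds into algorithms that tolerate outliers, as in Diakonikolas, Kane and Manurangsi [DKM20]. Applied with Cover's predictor [Cov65] in each coordinate, it would give the exponent $\max\{m:w_m>\varepsilon-\varepsilon'\}$. That would suffice for the upper bound in Corollary 1.7, but not for Theorem 1.3. For $\varepsilon=0.9$ and $\varepsilon'=0.83$ it exceeds 100, whereas the true exponent is 3.

The idea of balancing leave-one-out errors comes from Haussler, Littlestone and Warmuth [HLW94]. Lemma 3.2 adapts the sampling lemma of Gärtner and Welzl [GW01], and Claim 3.3 uses the coordinate sampling of [DG13]. The new ingredient is Lemma 3.1.

#### 1.3.2 Lower Bounds

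Hardness of finding one center is studied in [BLLPW12, DG13], and for halfspaces with a margin in [DKM20]. These results are conditional and do not concern list size. Lemma 5.1 of [DG13] gives exponentially many far-apart clusters, but a single center covers them all. We know of no earlier superlinear lower bound, in terms of $1/\delta$, on the size of a cover.

The numbers $(1-w_m)/2$ are Blinovsky's zero-rate list-decoding radii [Bli86]; see also [ABP19]. Our lower bound uses the random codes familiar from that setting, padded with constant coordinates as in a remark of [DG13]. The identity $w_{2j}=w_{2j+1}$, also familiar there, is the reason that even exponents do not occur.

**Organization of the paper:** Section 2 recalls two standard facts. Section 3 proves the upper bounds. Section 4 proves Theorem 1.6 and combines the two sides. Section 5 treats maximal clusters.

## 2 Preliminaries

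We use one concentration inequality.

**Lemma 2.1** (Bounded differences [McD89]). *Let $g$ be a function of $m$ independent random variables, such that changing one variable changes $g$ by at most $c$. For $s>0$, each of $\Pr[g\ge\mathbb Eg+s]$ and $\Pr[g\le\mathbb Eg-s]$ is at most $\exp(-2s^2/(mc^2))$. For an average of $m$ independent variables in $[-1,1]$, this bound is $\exp(-s^2m/2)$.*

The following properties of the simple random walk are classical.

**Fact 2.2.** *For $j\ge1$ we have $w_{2j}=w_{2j+1}=\binom{2j}{j}4^{-j}$. Moreover $w_m\le1/\sqrt m$, and $w_m\sqrt m\to\sqrt{2/\pi}$.*

**Notation.** Superscripts index points and subscripts index coordinates. Inner products are always normalized by the number of coordinates involved. We write $(a)_+=\max\{a,0\}$.

## 3 Upper Bounds: covering by soft majorities

Throughout this section $k$ is odd and $w=w_{k+1}=w_{k+2}$. Given numbers $f_0,\dots,f_k\in[-1,1]$, the *soft majority* of a $k$-tuple $S$ of points is the vector $F(S)\in[-1,1]^n$ defined by
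$$F(S)_i=f_a,\quad\text{where $a$ is the number of entries of $S$ that have $+1$ in coordinate }i.$$
Both upper bounds follow from the next lemma, which we prove in Section 3.2.

**Lemma 3.1** (Exchange lemma). *There are explicit numbers $-1=f_0\le\dots\le f_k=1$ and a symmetric real function $\Phi$ on $k$-tuples of points with the following property. Let $\varepsilon\in\mathbb R$, and suppose that $x^1,\dots,x^{k+1}$ all have correlation at least $\varepsilon$ with some $z\in\{-1,1\}^n$. Let $S=(x^1,\dots,x^k)$. If*
$$\langle x^{k+1},F(S)\rangle<\frac{\varepsilon-w}{1-w},$$
*then replacing some entry of $S$ by $x^{k+1}$ strictly decreases $\Phi$. The same holds if inner products are taken with respect to any probability distribution on the coordinates.*

### 3.1 Sampling $k$ Points (Proof of Theorem 1.4)

Set $t=\lceil8\gamma^{-2}\ln(16/\eta\delta)\rceil$ and $T=\lceil4(t+2)(22/\eta\delta)^k\rceil$.

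> **Algorithm 1: Sample and Vote**
>
> Repeat $T$ times:
> 1. Choose $S\in X^k$ uniformly at random.
> 2. Choose $y\in\{-1,1\}^n$ with independent coordinates and $\mathbb E\,y=F(S)$.
> 3. Output $y$ if it is a $((1-\eta)\delta,\varepsilon')$-center.

We first show that a noticeable fraction of the $k$-tuples in a cluster serve most of it.

**Lemma 3.2.** *Let $C$ be a nonempty set of points that all have correlation at least $\varepsilon$ with one center, and let $0<\beta\le1$. Say that $S$ misses $x$ if $\langle x,F(S)\rangle<\frac{\varepsilon-w}{1-w}$. With probability at least $\frac12(\beta/2e)^k$, a uniform $S\in C^k$ misses at most $\beta|C|$ points of $C$.*

*Proof.* Let $M=\lfloor2k/\beta\rfloor$, and draw $x^1,\dots,x^{M+1}$ independently and uniformly from $C$. Each $k$-subset of the indices gives a tuple, and hence a value of $\Phi$. Call an index *essential* if it lies in every $k$-subset that minimizes $\Phi$. At most $k$ indices are essential. By symmetry, $M+1$ is essential with probability at most $k/(M+1)\le\beta/2$.

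Let $S^*$ be the tuple given by the lexicographically first minimizer among the $k$-subsets of $[M]$. If $S^*$ misses $x^{M+1}$, then by Lemma 3.1 some $k$-subset has a smaller value than every $k$-subset of $[M]$, so $M+1$ is essential. Since $x^{M+1}$ is independent of $S^*$, the expected fraction of $C$ missed by $S^*$ is at most $\beta/2$.

By Markov's inequality, with probability at least $1/2$ one of the $\binom Mk\le(2e/\beta)^k$ tuples indexed within $[M]$ misses at most $\beta|C|$ points. Each of these tuples is uniform in $C^k$, so a union bound finishes the proof. ∎

To handle all clusters at once without losing a factor $n$, we need few representatives. Call $z,z'$ *close* if $|\langle x,z\rangle-\langle x,z'\rangle|\le\gamma$ for all but at most $\eta\delta N/2$ points $x\in X$.

**Claim 3.3.** *If no two members of $Z\subset\{-1,1\}^n$ are close, then $|Z|\le2^{t+1}$.*

*Proof.* Let $K$ be a sequence of $t$ independent uniform coordinates. For fixed $x$ and $z$, Lemma 2.1 gives
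$$\Pr\big[|\langle x_K,z_K\rangle-\langle x,z\rangle|>\gamma/2\big]\le2e^{-\gamma^2t/8}\le\eta\delta/8.$$
So for each $z$, with probability at least $1/2$, this deviation occurs for at most $\eta\delta N/4$ points $x$. Fix $K$ for which this is true of at least half of the members of $Z$. Two such members with the same restriction to $K$ would be close. Hence $|Z|/2\le2^t$. ∎

*Proof of Theorem 1.4 using Lemma 3.1.* We define a family $\mathcal F$ of at most $2^{t+1}$ subsets of $X$, and a tolerance $\beta_C$ for each $C\in\mathcal F$.

- If $n\le t$, take the sets $C_\varepsilon(z)$ for all $(\delta,\varepsilon)$-centers $z$, with $\beta_C=\eta/4$.
- If $n>t$, let $Z$ be a maximal set of $(\delta,\varepsilon)$-centers no two of which are close. Take the sets $C_{\varepsilon-\gamma}(z')$ for $z'\in Z$, with $\beta_C=\eta\delta N/(4|C|)$.

In both cases $\beta_C\le1$, and
$$\beta_C|C|/N\ge\eta\delta/4,\qquad e^{-\gamma^2n/2}\le\beta_C/2.\tag{1}$$
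The second inequality uses the hypothesis on $n$ in the first case, and $n>t$ in the second.

Say that an iteration *succeeds* for $C$ if $|C\setminus C_{\varepsilon'}(y)|\le2\beta_C|C|$. All points of $C$ have correlation at least $\varepsilon-\gamma$ with one center, and
$$\frac{\varepsilon-\gamma-w}{1-w}-\varepsilon'=\frac{(1-\varepsilon')(\theta-w)-\gamma}{1-w}\ge\gamma.$$
By Lemma 3.2, with probability at least $(|C|/N)^k\cdot\frac12(\beta_C/2e)^k$, Step 1 picks $S$ such that $\langle x,F(S)\rangle\ge\varepsilon'+\gamma$ for all but at most $\beta_C|C|$ points of $C$. In Step 2, each point satisfying this inequality falls below $\varepsilon'$ with probability at most $\beta_C/2$, by Lemma 2.1 and (1). So with probability at least $1/2$, at most $\beta_C|C|$ further points are lost.

By (1), an iteration therefore succeeds for $C$ with probability at least $\frac14(\eta\delta/8e)^k$. Since $8e<22$, the probability that some $C\in\mathcal F$ has no successful iteration is at most $2^{t+1}e^{-(t+2)}<1/3$.

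Suppose that every $C\in\mathcal F$ has one, and let $z$ be a $(\delta,\varepsilon)$-center. In the first case, some $y$ loses at most an $\eta/2$ fraction of $C_\varepsilon(z)$. In the second case, $z$ is close to some $z'\in Z$, so at most $\eta\delta N/2$ points of $C_\varepsilon(z)$ lie outside $C_{\varepsilon-\gamma}(z')$. The successful $y$ loses at most $\eta\delta N/2$ more.

Either way $|C_\varepsilon(z)\setminus C_{\varepsilon'}(y)|\le\eta|C_\varepsilon(z)|$, and in particular $y$ passes Step 3. Each iteration takes $O((N+k)n)$ operations. ∎

### 3.2 The Soft Majority and Its Potential (Proof of Lemma 3.1)

Write $m=k+1=2j$, so that $w=\binom mj2^{-m}$. For $j\le a\le k$ define
$$R_a=\binom ka^{-1}\sum_{c>a}\binom mc,\qquad f_a=\frac{1-wR_a}{1-w},\qquad f_{k-a}=-f_a.$$
For $k=3$ the values are $-1,-\frac35,\frac35,1$. For $k=5$ they are $\pm\frac5{11},\pm\frac9{11},\pm1$.

**Claim 3.4.** *We have $-1=f_0\le\dots\le f_k=1$. Moreover, for $0\le b\le m$,*
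$$\frac bm\,f_{b-1}-\frac{m-b}m\,f_b=\frac{|2b-m|/m-w}{1-w},\tag{2}$$
*where terms with coefficient zero are omitted.*

*Proof.* We can write
$$R_a=\sum_{s=1}^{m-a}\frac{m}{a+1}\prod_{l=1}^{s-1}\frac{m-a-l}{a+l+1}.$$
As $a$ grows, every factor decreases and there are fewer terms, so $R_a$ decreases. Clearly $R_k=1$. Since $\binom kj=\frac12\binom mj$ and $\sum_{c>j}\binom mc=\frac12\big(2^m-\binom mj\big)$, we have $R_j=(1-w)/w$. Thus $\frac w{1-w}=f_j\le\dots\le f_k=1$, and antisymmetry gives the first assertion.

For $b=j$, the left side of (2) is $-f_j=-w/(1-w)$, as required. For $b>j$, the definition gives
$$\binom k{b-1}f_{b-1}-\binom kbf_b=\frac{\binom k{b-1}-\binom kb-w\binom mb}{1-w}.$$
Divide by $\binom mb$, using $\binom k{b-1}=\frac bm\binom mb$ and $\binom kb=\frac{m-b}m\binom mb$, to obtain (2). Both sides of (2) are unchanged by $b\mapsto m-b$, which settles the case $b<j$. ∎

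*Proof of Lemma 3.1.* Define $\psi(0)=0$, and for $0\le a\le k$ let
$$\psi(a+1)=\psi(a)+2f_a,\qquad\phi(a)=\psi(a)+f_a.$$
Then
$$f_a=\psi(a+1)-\phi(a),\qquad -f_a=\psi(a)-\phi(a).\tag{3}$$
Let $\Phi(S)=\mathbb E_i\,\phi(a_i)$, where $i$ is a random coordinate and $a_i$ counts the entries of $S$ with $+1$ in coordinate $i$.

Given $x^1,\dots,x^m$, let $b_i$ count those with $+1$ in coordinate $i$. Let $S^{-p}$ be the tuple with $x^p$ left out, so that $S=S^{-m}$. If $x^p_i=1$ then $x^p_iF(S^{-p})_i=f_{b_i-1}$, and otherwise $x^p_iF(S^{-p})_i=-f_{b_i}$. This has two consequences.

First, by (3),
$$\langle x^p,F(S^{-p})\rangle=\mathbb E_i\,\psi(b_i)-\Phi(S^{-p})\quad\text{for every }p.\tag{4}$$
Second, $\mathbb E_i|2b_i-m|/m\ge\frac1m\sum_p\langle x^p,z\rangle\ge\varepsilon$, so (2) gives
$$\frac1m\sum_{p=1}^m\langle x^p,F(S^{-p})\rangle\ge\frac{\varepsilon-w}{1-w}.\tag{5}$$

By hypothesis, the term $p=m$ is smaller than the right side of (5). So some other term $p$ is strictly larger than it. The quantity $\mathbb E_i\,\psi(b_i)$ in (4) does not depend on $p$, and therefore $\Phi(S^{-p})<\Phi(S)$. The distribution of $i$ played no role. ∎

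### 3.3 Real Centers (Proof of Theorem 1.5, Item 1)

Let $\lambda_a=(f_a-f_{a-1})/2$ for $1\le a\le k$. These weights are nonnegative and sum to 1. For a $k$-tuple $S$ in $\mathbb R^n$, let $S^{(a)}$ be the vector whose $i$-th coordinate is the $a$-th largest of the $i$-th coordinates in $S$. Define
$$G(S)=\sum_a\lambda_aS^{(a)}.$$

Suppose that $C$ lies within distance $r$ of $z$. In each coordinate $i$, consider the intervals between consecutive distinct values taken by $C\cup\{z\}$. Let $W$ be their total length over all coordinates. If $W=0$ there is nothing to prove.

Make each interval a Boolean coordinate, with probability proportional to its length. Encode $x$ by the vector $\chi(x)$ that is $+1$ exactly on the intervals lying below the corresponding $x_i$. For vectors whose coordinates are among the values above,
$$\|x-x'\|_1=\tfrac W2\big(1-\langle\chi(x),\chi(x')\rangle\big).$$
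In particular, all of $\chi(C)$ has correlation at least $\varepsilon=1-2r/W$ with $\chi(z)$.

Choose $S\in C^k$ minimizing $\Phi(\chi(S))$. By Lemma 3.1, every $x\in C$ satisfies
$$1-\langle\chi(x),F(\chi(S))\rangle\le\frac{1-\varepsilon}{1-w}.$$
If exactly $b$ entries of $S$ lie above an interval, then on that interval $\sum_a\lambda_a\chi(S^{(a)})$ equals $\sum_{a\le b}\lambda_a-\sum_{a>b}\lambda_a=f_b$. Thus $F(\chi(S))=\sum_a\lambda_a\chi(S^{(a)})$. By convexity,
$$\|x-G(S)\|_1\le\sum_a\lambda_a\|x-S^{(a)}\|_1=\tfrac W2\big(1-\langle\chi(x),F(\chi(S))\rangle\big)\le\frac r{1-w}\le\alpha r.\qquad∎$$

## 4 Lower Bounds on the Size of a Cover

Any $k$ random points have correlation about $w_k$ with their majority. On the other hand, no vector has noticeable correlation with many random points. We pad with constant coordinates so that $\varepsilon$ corresponds to the first level and $\varepsilon'$ to the second. Then most $k$-subsets are clusters, and each member of a list covers few of them.

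### 4.1 The Construction (Proof of Theorem 1.6)

Put $\rho=1-\varepsilon'$, so that $1-\varepsilon=\rho(1-\theta)$. Let $N=\lfloor k/\delta\rfloor$, $n_0=\lfloor\rho(1+\sigma/2)n\rfloor$ and $\nu=n_0/n$. Since $\rho\le1-\sigma$ and $\rho\sigma n\ge6$, we have
$$\rho(1+\sigma/3)\le\nu\le\rho(1+\sigma/2)\le1,\qquad n_0\sigma^2\ge1000\ln(2N).$$

Given $u^1,\dots,u^N\in\{-1,1\}^{n_0}$ and a $k$-subset $S\subseteq[N]$, let $v^S$ be the coordinatewise majority of $\{u^a:a\in S\}$. Call $S$ *good* if
$$\langle u^a,v^S\rangle\ge w_k-\sigma/4\ \text{ for all }a\in S,\qquad\langle u^a,v^S\rangle<\sigma/4\ \text{ for all }a\notin S.$$

**Lemma 4.1.** *There are distinct $u^1,\dots,u^N\in\{-1,1\}^{n_0}$ such that:*

- *At least half of the $k$-subsets are good.*
- *Every $v\in[-1,1]^{n_0}$ satisfies $\langle u^a,v\rangle\ge\sigma/4$ for fewer than $64/\sigma^2$ indices $a$.*

*Proof of Theorem 1.6 using Lemma 4.1.* Let $X$ consist of the points $x^a=(u^a,1,\dots,1)\in\{-1,1\}^n$. If $y\in[-1,1]^n$ has first $n_0$ coordinates $v$, then
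$$1-\langle x^a,y\rangle\ge\nu\,(1-\langle u^a,v\rangle),$$
with equality when the remaining coordinates of $y$ are all 1. Consequently,
$$\langle x^a,y\rangle\ge\varepsilon'\quad\Longrightarrow\quad\langle u^a,v\rangle\ge1-\frac\rho\nu\ge\frac\sigma{3+\sigma}\ge\frac\sigma4.\tag{6}$$

**Good sets are clusters:** Let $S$ be good, and let $z=(v^S,1,\dots,1)$. For $a\in S$,
$$1-\langle x^a,z\rangle\le\nu\left(1-w_k+\tfrac\sigma4\right)\le\rho\left(1+\tfrac\sigma2\right)\left(1-\theta-\tfrac{3\sigma}4\right)\le\rho(1-\theta)=1-\varepsilon.$$
For $a\notin S$, (6) gives $\langle x^a,z\rangle<\varepsilon'$. So $C_\varepsilon(z)=\{x^a:a\in S\}$. Since $k\ge\delta N$, the point $z$ is a $(\delta,\varepsilon)$-center.

**Each center covers few of them:** Let $h=\lceil(1-\eta)k\rceil$. To cover this cluster, $C_{\varepsilon'}(y)$ must contain at least $h$ of its points. By (6) and the lemma, $|C_{\varepsilon'}(y)|<64/\sigma^2$. Since $N\ge k/(2\delta)$, the fraction of $k$-subsets with at least $h$ points in $C_{\varepsilon'}(y)$ is at most
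$$\binom kh\left(\frac{|C_{\varepsilon'}(y)|}N\right)^h\le2^k\left(\frac{128\,\delta}{k\sigma^2}\right)^h.$$
At least half of all $k$-subsets must be covered, and the bound follows. ∎

*Proof of Lemma 4.1.* Choose the points independently and uniformly. They fail to be distinct with probability at most $N^22^{-n_0}<1/10$.

The inner product $\langle u^a,v^S\rangle$ is an average of $n_0$ independent signs. Its mean is $w_k$ for $a\in S$, by symmetry, and is 0 for $a\notin S$. By Lemma 2.1, a given $S$ fails to be good with probability at most $Ne^{-n_0\sigma^2/32}\le1/10$. So the first item fails with probability at most $1/5$.

Let $M=\lceil64/\sigma^2\rceil$. For an $M$-subset $U\subseteq[N]$, let
$$g_U=\frac1{Mn_0}\sum_i\Big|\sum_{a\in U}u^a_i\Big|.$$
If the second item fails, then $g_U\ge\sigma/4$ for some $U$. Now $\mathbb E\,g_U=w_M\le\sigma/8$, and changing one of the $Mn_0$ signs changes $g_U$ by at most $2/(Mn_0)$. By Lemma 2.1, the second item fails with probability at most $N^Me^{-Mn_0\sigma^2/128}<1/10$.

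The three failure probabilities sum to less than 1. ∎

### 4.2 Matching the Bounds

*Proof of Theorem 1.3.* Since $\eta<1/k$, we have $\lceil(1-\eta)k\rceil=k$, and Theorem 1.6 gives the lower bound. Theorem 1.4 gives the upper bound when $n\ge2\gamma^{-2}\ln(8/\eta)$. For smaller $n$, the whole cube is a cover whose size is bounded independently of $\delta$. ∎

*Proof of Theorem 1.5, Item 2.* Apply Theorem 1.6 with $\varepsilon'=1/2$, $\varepsilon=1-1/(2\alpha)$, $\delta=k/N$ and $\eta=1/(2k)$. Then $\theta=1-1/\alpha<w_k$. Truncating a candidate center to $[-1,1]^n$ does not increase its distance to any point of the cube. For $y\in[-1,1]^n$ we have $\|x-y\|_1=n(1-\langle x,y\rangle)$. The truncated candidates therefore form a cover, so there are $\Omega_\alpha(N^k)$ of them. ∎

*Proof of Corollary 1.7.* In Item 1 we have $\theta=(1+o(1))\tau\varepsilon\to0$ and $\delta\to0$. Fix $0<\zeta<1/4$.

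For the upper bound, take the least odd $k$ with $w_{k+2}\le(1-\zeta)\theta$. By Fact 2.2, $k\sim\frac2\pi(1-\zeta)^{-2}\theta^{-2}$. Also $\gamma\ge\zeta\theta/4$. Theorem 1.4 gives $\log T\le(1+o(1))k\log(1/\delta)$. If $n$ is too small for that theorem, then $n=O(\gamma^{-2}\log(1/\eta))=o(k\log(1/\delta))$, and we use the whole cube.

For the lower bound, take the largest odd $k$ with $w_k\ge(1+\zeta)\theta$, so that $k\sim\frac2\pi(1+\zeta)^{-2}\theta^{-2}$. Since $\varepsilon'\ge\tau\varepsilon\ge\theta/2$, we have $\sigma\ge\zeta\theta$ and $k\sigma^2=\Omega(\zeta^2)$. Theorem 1.6 gives $\log\ell\ge(1-o(1))k\log(1/\delta)$. Letting $\zeta\to0$ proves Item 1.

In Item 2 we have $\theta\le\varepsilon$. Take the largest odd $k$ with $w_k\ge2\varepsilon$. Then $k=\Theta(\log^2n)$, $\sigma=\varepsilon/2$ and $k\sigma^2=\Theta(1)$. Choose the constant $\delta$ so that $k\sigma^2/(128\delta)\ge16$. For large $n$, Theorem 1.6 applies and gives the bound $2^{-k-1}16^{k/2}=2^{k-1}$. ∎

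## 5 Counting Maximal Clusters (Proof of Theorem 1.8)

The clusters of Section 4 need not be maximal. Their majority vote is nearly tied on many coordinates, and changing the center there can attract new points at little cost. We therefore keep only those $k$-subsets whose vote is nearly tied on no coordinate. In logarithmic dimension, many such subsets remain.

**Parameters:** Let $b=10^{-7}$, let $\tau_0\le1/4$ be a small constant, and let $\xi$ be a sum of $k$ independent uniform signs. Put
$$p_k=\Pr\big[|\xi|\ge b\sqrt k\big],\qquad\mu_k=\tfrac1k\,\mathbb E\big[\,|\xi|\ \big|\ |\xi|\ge b\sqrt k\,\big].$$
By the central limit theorem, $p_k$ tends to a limit that is at least $1-0.8b>e^{-b}$. Likewise $\mu_k\sqrt k$ tends to a finite limit that is at least $\sqrt{2/\pi}$. So for all small enough $\varepsilon$ we can fix $k$ with
$$\varepsilon<\mu_k<(1+\tau)\varepsilon,\qquad\varepsilon\sqrt k\ge\tfrac12,\qquad p_k\ge e^{-b},\qquad\tau k\ge1.$$
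Let $N=\lfloor k/\delta\rfloor$, $n=\lceil10^6k\ln N\rceil$ and $q=\lceil\tau k\rceil\le2\tau k$. From now on $k$ is fixed and $N\to\infty$.

Choose $x^1,\dots,x^N\in\{-1,1\}^n$ independently and uniformly, and write $x^A=\sum_{a\in A}x^a$ for $A\subseteq[N]$. Call a $k$-subset $S$ *decisive* if $|x^S_i|\ge b\sqrt k$ for all $i$, and in that case let $z^S=\mathrm{sign}(x^S)$. A given $S$ is decisive with probability $p_k^n\ge\frac12N^{-k/10}$. For $v\in\mathbb R^n$, let
$$H(v)=\frac1n\sum_i\Big(|v_i|-\tfrac12b\sqrt k\Big)_+.$$

**Lemma 5.1.** *Fix $S$ and condition on its being decisive. If $\tau_0$ is small enough, then with probability $1-o(1)$ the points are distinct and:*

1. *$\varepsilon\le\langle x^a,z^S\rangle\le(1+\tau)\varepsilon$ for $a\in S$, and $\langle x^a,z^S\rangle\le\varepsilon/4$ for $a\notin S$.*
2. *$H(x^R)\le\tau\sqrt k/10$ for every $R\subseteq S$ with $|R|\le\tau k$.*
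3. *$H(6x^U)\le\tau\sqrt k/10$ for every $U\subseteq[N]\setminus S$ with $|U|=q$.*

*Proof of Theorem 1.8 using Lemma 5.1.* Let $S$ be decisive and satisfy the conclusions of the lemma, and write $z=z^S$. By Item 1, $C_\varepsilon(z)=\{x^a:a\in S\}$, so $z$ is a $(\delta,\varepsilon)$-center.

Suppose that $z$ is not $\tau$-maximal. Then there are $y\in\{-1,1\}^n$ and sets $R,U$ as in Items 2 and 3 such that $\langle x^a,y\rangle\ge(1-\tau)\varepsilon$ for all $a\in(S\setminus R)\cup U$. Put $v=x^S-x^R+6x^U$. By Item 1,
$$\langle v,y-z\rangle\ge-2\tau\varepsilon k+6q\left(\tfrac34-\tau\right)\varepsilon\ge\tau\varepsilon k\ge\tfrac12\tau\sqrt k.$$
On the other hand, in each coordinate with $y_i\ne z_i$,
$$v_i(y_i-z_i)=-2z_iv_i\le2\big(|x^R_i|+|6x^U_i|-b\sqrt k\big).$$
Hence $\langle v,y-z\rangle\le2H(x^R)+2H(6x^U)\le\frac25\tau\sqrt k$, a contradiction. So $z$ is $\tau$-maximal.

For large $N$, the expected number of such sets $S$ is at least $\frac14\binom NkN^{-k/10}$. Fix points for which there are at least this many. A $k$-set shares $k/2$ or more elements with at most $2^kN^{k/2}$ $k$-sets. A greedy choice therefore leaves $\Omega_k(N^{2k/5})$ sets that pairwise share fewer than $k/2$ elements. For small $\delta$, this number is at least $\delta^{-k/3}\ge\delta^{-1/(12\varepsilon^2)}$. ∎

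*Proof of Lemma 5.1.* After the conditioning, the $n$ coordinates are still independent and identically distributed. The points outside $S$ are still uniform and independent of those in $S$. Any two points agree in a given coordinate with probability at most $1/(2p_k)\le2/3$. So the points are distinct with probability at least $1-N^2(2/3)^n=1-o(1)$.

For $a\in S$, the mean of $\langle x^a,z^S\rangle$ is $\mu_k$ by symmetry, and the law of large numbers applies. For the other indices, Lemma 2.1 bounds the total failure probability by $Ne^{-n\varepsilon^2/32}=o(1)$. This proves Item 1.

For the remaining items, note that $(|s|-\frac12b\sqrt k)_+\le8s^4/(b\sqrt k)^3$ for every real $s$. A sum of at most $2\tau k$ independent uniform signs has fourth moment at most $3(2\tau k)^2$, and the conditioning at most doubles this bound. Thus both $\mathbb EH(x^R)$ and $\mathbb EH(6x^U)$ are $O(\tau^2\sqrt k/b^3)$. This is at most $\tau\sqrt k/20$ if $\tau_0$ is small enough.

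There are at most $2^k$ sets $R$, so Item 2 follows from the law of large numbers.

Finally, $H(6x^U)$ depends on $qn$ independent signs, each of which changes it by at most $12/n$. By Lemma 2.1, it exceeds $\tau\sqrt k/10$ with probability at most
$$\exp\left(-\frac{(\tau\sqrt k/20)^2\,n}{72\,q}\right)\le N^{-8q},$$
where we used $\tau k\ge q/2$. A union bound over at most $N^q$ sets $U$ proves Item 3. ∎

Two clusters in Theorem 1.8 have symmetric difference larger than $k$, so no set is within $k/2$ of both. A list that approximates all $\tau$-maximal clusters thus needs $\delta^{-1/(12\varepsilon^2)}$ members. Conversely, as in [DG13], a cover with $\varepsilon'=(1-\tau)\varepsilon$ and $\eta=\tau$ approximates every $\tau$-maximal cluster to within $3\tau$ times its size. By Theorem 1.4 (or the whole cube, for small $n$), such covers exist with exponent $O(1/(\tau\varepsilon)^2)$.

## References

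[ABP19] N. Alon, B. Bukh, and Y. Polyanskiy, *List-decodable zero-rate codes*, IEEE Trans. Inform. Theory **65** (2019).

[BC08] M. Bădoiu and K. L. Clarkson, *Optimal core-sets for balls*, Comput. Geom. **40** (2008).

[BHPI02] M. Bădoiu, S. Har-Peled, and P. Indyk, *Approximate clustering via core-sets*, STOC 2002.

[Bli86] V. M. Blinovsky, *Bounds for codes in the case of list decoding of finite volume*, Problems Inform. Transmission **22** (1986).

[BLLPW12] C. Boucher, G. M. Landau, A. Levy, D. Pritchard, and O. Weimann, *On approximating string selection problems with outliers*, arXiv:1202.2820, 2012.

[CGJK25] A. Carmel, C. Guo, S. H.-C. Jiang, and R. Krauthgamer, *Coresets for 1-center in $\ell_1$ metrics*, ITCS 2025.

[Cov65] T. M. Cover, *Behavior of sequential predictors of binary sequences*, Trans. Fourth Prague Conference on Information Theory, 1965.

[DG13] I. Dinur and E. Goldenberg, *Clustering in the Boolean hypercube in a list decoding regime*, ECCC TR13-031, Revision 2, 2013.

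[DKM20] I. Diakonikolas, D. M. Kane, and P. Manurangsi, *The complexity of adversarially robust proper learning of halfspaces with agnostic noise*, arXiv:2007.15220, 2020.

[GW01] B. Gärtner and E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. **25** (2001).

[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth, *Predicting $\{0,1\}$-functions on randomly drawn points*, Inform. and Comput. **115** (1994).

[LMW02] M. Li, B. Ma, and L. Wang, *On the closest string and substring problems*, J. ACM **49** (2002).

[McD89] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[MS09] B. Ma and X. Sun, *More efficient algorithms for closest string and substring problems*, SIAM J. Comput. **39** (2009).
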